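\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\IC}{\mathcal{IC}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\title{On the Lower Bounds for Oblivious First-Order Algorithms:\\
One Proof by Linear Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arjevani and Shamir proved that a first-order method whose coefficients are
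fixed in advance needs $\Omega(\sqrt{L/\epsilon})$ iterations on $L$-smooth
convex functions, and $\tilde\Omega(\sqrt{L/\mu}\ln(1/\epsilon))$ iterations on
those that are also $\mu$-strongly convex, in every dimension. Their proof
solves two extremal problems by means of Chebyshev polynomials. We obtain both
bounds from one application of the Cauchy--Schwarz inequality, involving one
bidiagonal matrix. The argument uses no approximation theory, trigonometry or
complex analysis, and treats $\mu=0$ and $\mu>0$ identically. Its most advanced
ingredient is the diagonalization of a real symmetric matrix, whose eigenvalues
are never computed.
\end{abstract}

\section{Introduction}

A basic question in optimization is how many gradient steps it takes to solve
\[
  \min_{\bx\in\reals^d} f(\bx)
\]
to accuracy $\epsilon$. Here $f$ is \emph{$L$-smooth}, meaning that $\nabla f$
is $L$-Lipschitz, and \emph{$\mu$-strongly convex}, meaning that
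$f-\frac{\mu}{2}\norm{\cdot}^2$ is convex. We take $0\le\mu<L$, and write
$\kappa=L/\mu$ when $\mu>0$.

The classical oracle lower bounds \cite{NY83,Nes04} match the rate of
accelerated gradient descent, provided that $d$ is large. Arjevani and Shamir
\cite{AS16} removed this proviso for \emph{oblivious} algorithms, which combine
past points and gradients linearly, following a schedule that depends on $f$
only through $L$ and $\mu$. Their main theorem states that, for every $d$, such
algorithms require
\begin{equation}\label{eq:rates}
  \tilde\Omega\bigl(\sqrt\kappa\ln(1/\epsilon)\bigr)\quad(\mu>0),
  \qquad\qquad
  \Omega\bigl(\sqrt{L/\epsilon}\bigr)\quad(\mu=0)
\end{equation}
iterations, where the tilde suppresses logarithms of the problem parameters.

The first step of their proof is easy. On a quadratic of curvature $\eta$, the
error after $k$ iterations is a polynomial $r(\eta)$ of degree at most $k$,
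with $r(0)=1$ after normalization. The work lies in showing that such a
polynomial cannot be small throughout $[\mu,L]$. We know of three ways to do
this.
\begin{itemize}[leftmargin=*]
\item \emph{Comparison with an extremal polynomial.} In \cite{AS16}, a
different Chebyshev-type polynomial is built for each of the two cases. Its
alternation points are located, the roots of its difference with $r$ are
counted, and its size is evaluated. Later treatments of oblivious methods also
rely on approximation theory \cite{AS16b,Sam25}, and so does the recent short
proof of a lower bound for randomized linear solvers \cite{Sha26}.

\item \emph{Complex analysis.} For $\mu>0$, Bernstein's classical argument
\cite{Ber12} composes $r$ with the Joukowski map and invokes the maximum
modulus principle. The case $\mu=0$ then takes a second step, such as passing
to a subinterval whose left endpoint is of order $L/k^2$ (as in
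\cite[Lemma 13]{GPDO20}), which costs a constant factor.

\item \emph{Tridiagonal quadratics.} Through the spectral theorem, Nesterov's
high-dimensional examples \cite[Sections 2.1.2 and 2.1.4]{Nes04} also imply
bounds on $r$. Again there are two arguments. For $\mu=0$, one minimizes a
quadratic over coordinate subspaces and compares the minima. For $\mu>0$, one
solves a second-order recurrence in $\ell_2$ and sums the tail of the solution.
\end{itemize}

Our proof descends from the third approach. Its contributions are as follows.
\begin{itemize}[leftmargin=*]
\item A single inequality (Lemma~\ref{lem:poly}) replaces both polynomial
lemmas behind the main theorem of \cite{AS16}. It is proved by inspecting one
coordinate of one vector in $\reals^{k+1}$. No extremal problem is solved, no
limit is taken, and no auxiliary parameter is tuned.

\item The result is one error bound for all $0\le\mu<L$
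(Theorem~\ref{thm:main}). It yields (\ref{eq:rates}) for the whole class of
algorithms considered in \cite{AS16}, in every dimension and from any
initialization.
\end{itemize}

\section{Framework}

\subsection{Definitions}

We recall the model of \cite{AS16}, with side-information $\{L,\mu\}$. Let
$\cF_{\mu,L}$ denote the set of $L$-smooth, $\mu$-strongly convex functions on
$\reals^d$.

\begin{definition}[Oblivious $p$-CLI]\label{def:cli}
An oblivious $p$-Canonical Linear Iterative algorithm starts from points
$\bx^{(0)}_1,\dots,\bx^{(0)}_p\in\reals^d$ and, on input $f\in\cF_{\mu,L}$,
produces
\begin{equation}\label{eq:cli}
  \bx^{(k+1)}_i=\sum_{j=1}^p
  \Bigl(A^{(k)}_{ij}\nabla f(\bx^{(k)}_j)+B^{(k)}_{ij}\bx^{(k)}_j\Bigr),
  \qquad i=1,\dots,p,\quad k\ge0.
\end{equation}
The matrices $A^{(k)}_{ij},B^{(k)}_{ij}\in\reals^{d\times d}$ may depend on $L$
and $\mu$, but not otherwise on $f$. In the \emph{stochastic} version the
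points are random, and (\ref{eq:cli}) is required to hold with each point
replaced by its expectation.
\end{definition}

The distance $R$ from the initialization to a minimizer is left implicit in the
statements of \cite{AS16}, and appears in the proofs. We make it explicit.

\begin{definition}[Iteration Complexity]
Given $R,\epsilon>0$, let $\IC(\epsilon)$ be the least $K\ge0$ such that
\[
  f(\bE\bx^{(k)}_p)-\min f<\epsilon
\]
for all $k\ge K$ and all $f\in\cF_{\mu,L}$ having a minimizer within distance
$R$ of $\bx^{(0)}_p$. If there is no such $K$, then $\IC(\epsilon)=\infty$.
\end{definition}

\subsection{Scope of Work}

Definition~\ref{def:cli} covers gradient descent, the heavy-ball method and
accelerated gradient descent, under any predetermined step sizes and
preconditioners. The coefficient matrices need not be symmetric or commute, and
the algorithm need not converge. The value of $p$ plays no role below, and may
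also grow with $k$. Our subject is Theorem 1 of \cite{AS16}; we do not revisit
that paper's further results on unknown $\mu$ and on stationary algorithms.

\section{Lower Bounds for Oblivious \texorpdfstring{$p$}{p}-CLIs}

Both cases of (\ref{eq:rates}) are governed by the ratio
\[
  \rho\coloneqq\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\in(0,1].
\]

\begin{theorem}\label{thm:main}
Let $0\le\mu<L$, $R>0$ and $d,p\ge1$, and fix an oblivious, possibly
stochastic, $p$-CLI together with its initialization. For every $k\ge0$ there
is a quadratic $f\in\cF_{\mu,L}$, minimized at distance $R$ from
$\bx^{(0)}_p$, such that
\begin{equation}\label{eq:main}
  f(\bE\bx^{(k)}_p)-\min f\;\ge\;\frac{LR^2}{2}
  \left(\frac{\rho^k}{1+\rho+\dots+\rho^{2k+1}}\right)^{2}.
\end{equation}
Consequently,
\[
  \IC(\epsilon)\ge\frac{\sqrt\kappa-1}{4}\,\ln\frac{\mu R^2}{2\epsilon}
  \quad(\mu>0),
  \qquad\qquad
  \IC(\epsilon)\ge\sqrt{\frac{LR^2}{8\epsilon}}-1
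  \quad(\mu=0).
\]
\end{theorem}

This contains \cite[Theorem 1]{AS16}. It compares with the explicit estimates
inside the proof of that theorem as follows.
\begin{itemize}
\item For $\mu>0$, the error bound there is $\frac12\mu R^2\rho^{2k}$. The
right-hand side of (\ref{eq:main}) is larger by a factor of at least
$(1+\rho)^2$.
\item For $\mu=0$, the error bound there is $\frac12LR^2/(2k+1)^2$, while
(\ref{eq:main}) gives $\frac12LR^2/(2k+2)^2$. The difference is half an
iteration, and Remark~\ref{rem:half} removes it.
\end{itemize}

The complete proof consists of Appendix~\ref{app:proof} and
Lemma~\ref{lem:poly}, and its idea is as follows. As in \cite{AS16}, we run the
algorithm on $\frac\eta2\norm{\bx-\bc}^2$, and are left to show that
$\eta\,r(\eta)^2$ is large somewhere in $[\mu,L]$. We then substitute for
$\eta$ a multiple $Q$ of $D^\top D$, where
\begin{equation}\label{eq:D}
  D=\begin{pmatrix}
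      1\\ -\rho&1\\ &\ddots&\ddots\\ &&-\rho&1
    \end{pmatrix}\in\reals^{(k+1)\times(k+1)}.
\end{equation}
Multiplying $\bv=(1,\rho,\dots,\rho^k)^\top$ by $Q$ erases every coordinate but
the first, and each further multiplication extends the support by at most one
place. So $r(Q)$ leaves the last coordinate of $\bv$ unchanged, whatever $r$
is. This prevents $\eta\,r(\eta)^2$ from being small at all the eigenvalues of
$Q$.

Several ingredients are borrowed. The reduction to polynomials is that of
\cite{AS16}, and goes back to \cite{NY83}. The slow growth of the support under
a tridiagonal matrix is the mechanism of Nesterov's lower bounds \cite{Nes04}.
For $\mu>0$, our $Q$ is Nesterov's matrix with its last diagonal entry adjusted
to make the minimizer exactly geometric, an adjustment used by Lan and Zhou
\cite{LZ18}. The link between band matrices and polynomial approximation is
familiar from Demko, Moss and Smith \cite{DMS84}, who use it in the opposite
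direction. What we add is to stop at dimension $k+1$, and to read the one
unchanged coordinate through the factor $D$, by pairing with $\bv$ written
backwards. This bounds the function value directly, and it is the reason that
the two cases merge.

It is pointed out in \cite{AS16} that Nesterov's approach needs a large
dimension and may fail under preconditioning. Neither difficulty arises here,
because the algorithm is never run on a function with Hessian $Q$. The matrix
serves only to supply $k+1$ candidate curvatures, and its size is unrelated to
$d$.

\section{Summary}

The two dimension-free lower bounds for oblivious $p$-CLIs are instances of one
inequality, which follows from elementary linear algebra. The proof also shows
that, for each $k$, the hard curvature can be taken from a list of $k+1$
numbers that does not depend on the algorithm.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

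For $\eta\in[\mu,L]$, the function $f(\bx)=\frac\eta2\norm{\bx-\bc}^2$ belongs
to $\cF_{\mu,L}$, and (\ref{eq:cli}) becomes
\[
  \bE\bx^{(k+1)}_i=\sum_{j=1}^p
  \Bigl(\eta A^{(k)}_{ij}(\bE\bx^{(k)}_j-\bc)+B^{(k)}_{ij}\bE\bx^{(k)}_j\Bigr).
\]
The matrices depend on neither $\eta$ nor $\bc$. By induction, each coordinate
of $\bE\bx^{(k)}_i$ is a polynomial in $\eta$ of degree at most $k$, whose
constant term does not depend on $\bc$.

Let $r(\eta)$ be the first coordinate of $\bE\bx^{(k)}_p-\bc$. The two choices
$\bc=\bx^{(0)}_p\pm(R,0,\dots,0)^\top$ give values of $r(0)$ that differ by
$2R$, so one of them has $|r(0)|\ge R$. Fix that choice. Since
\[
  f(\bE\bx^{(k)}_p)-\min f\ge\tfrac12\,\eta\,r(\eta)^2,
\]
the value of $\eta$ provided by Lemma~\ref{lem:poly} below gives
(\ref{eq:main}).

If $K=\IC(\epsilon)$ is finite, then $\epsilon$ exceeds the right-hand side of
(\ref{eq:main}) at $k=K$. For $\mu=0$ we have $\rho=1$, so
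$\epsilon>LR^2/(8(K+1)^2)$, which is the stated bound. For $\mu>0$, the
geometric sum is at most $1/(1-\rho)$, so
\[
  \epsilon>\tfrac12L(1-\rho)^2R^2\rho^{2K}
  =\tfrac12\mu(1+\rho)^2R^2\rho^{2K}\ge\tfrac12\mu R^2\rho^{2K}.
\]
Taking logarithms and using $\ln(1/\rho)\le1/\rho-1=2/(\sqrt\kappa-1)$ finishes
the proof. \qed

\section{Technical Lemma}

\begin{lemma}\label{lem:poly}
For every real polynomial $r$ of degree at most $k$,
\[
  M\coloneqq\max_{\eta\in[\mu,L]}\sqrt\eta\,|r(\eta)|
  \;\ge\;\frac{\sqrt L\,\rho^k\,|r(0)|}{1+\rho+\dots+\rho^{2k+1}}.
\]
\end{lemma}

\begin{proof}
Let $D$ be the matrix (\ref{eq:D}), let $a=(\sqrt L+\sqrt\mu)/2$, and put
$Q=a^2D^\top D$. Since $\norm{D\bu-\bu}\le\rho\norm{\bu}$ for all $\bu$, the
eigenvalues of the symmetric tridiagonal matrix $Q$ lie between
$a^2(1-\rho)^2=\mu$ and $a^2(1+\rho)^2=L$. Diagonalizing $Q$ therefore gives,
for all $\bu$,
\begin{equation}\label{eq:spectral}
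  a^2\norm{D\,r(Q)\bu}^2=\bu^\top Q\,r(Q)^2\bu\le M^2\norm{\bu}^2.
\end{equation}
Write $\be_0,\dots,\be_k$ for the standard basis, and let
$\bv=(1,\rho,\dots,\rho^k)^\top$ and $\bw=(\rho^k,\dots,\rho,1)^\top$. From
(\ref{eq:D}) we read off
\[
  D\bv=\be_0,\qquad D^\top\be_0=\be_0,\qquad \bw^\top D=\be_k^\top.
\]
Thus $Q\bv=a^2\be_0$. As $Q$ is tridiagonal, $Q^j\bv$ lies in the span of
$\be_0,\dots,\be_{j-1}$ for $1\le j\le k$, so only the constant term of $r$
contributes to $\be_k^\top r(Q)\bv$. By Cauchy--Schwarz, (\ref{eq:spectral})
and $\norm{\bw}=\norm{\bv}$,
\begin{equation}\label{eq:cs}
  \rho^k|r(0)|=|\be_k^\top r(Q)\bv|=|\bw^\top D\,r(Q)\bv|
  \le\frac Ma\norm{\bv}^2.
\end{equation}
Finally, $1/a=(1+\rho)/\sqrt L$ and
$(1+\rho)\norm{\bv}^2=1+\rho+\dots+\rho^{2k+1}$.
\end{proof}

The two remarks below are not needed for Theorem~\ref{thm:main}. They show that
the same argument recovers Lemmas 2 and 3 of \cite{AS16} with their exact
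constants.

\begin{remark}[Distance to the minimizer]
Let $\mu>0$ and $r(0)=1$. Lemma~\ref{lem:poly}, applied to $r^m$, gives
$\max_{[\mu,L]}|r|^m\ge(1-\rho)\rho^{km}$. Taking $m$-th roots and letting
$m\to\infty$ yields $\max_{[\mu,L]}|r|\ge\rho^k$.
\end{remark}

\begin{remark}[The last half iteration]\label{rem:half}
The term $\rho^{2k+1}$ may be deleted from the denominator in
Lemma~\ref{lem:poly}, and hence in (\ref{eq:main}). This is trivial for $k=0$.
For $k\ge1$, take $D$ of size $2k+1$, with an extra entry $+\rho$ in its top
right corner. Then $\norm{D\bu-\bu}=\rho\norm{\bu}$, so (\ref{eq:spectral})
still holds. Put $s=1+\rho^{2k+1}$ and
\[
  \bv=(1,\rho,\dots,\rho^{2k})^\top,\qquad
  \bw=(\rho^k,\dots,\rho,1,-\rho^{2k},\dots,-\rho^{k+1})^\top,
\]
so that $D\bv=s\be_0$, $\bw^\top D=s\be_k^\top$ and $\norm{\bw}=\norm{\bv}$.
Now $Q\bv$ is supported on the coordinates $0$ and $2k$, and $Q$ couples only
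cyclically adjacent coordinates. Hence $\be_k^\top Q^j\bv=0$ for $1\le j\le k$,
and (\ref{eq:cs}) becomes $s\rho^k|r(0)|\le M\norm{\bv}^2/a$. The claim follows
from $(1+\rho)\norm{\bv}^2=s\,(1+\rho+\dots+\rho^{2k})$. For $\mu=0$ and
$r(0)=1$, it reads $\max_{[0,L]}\eta\,r(\eta)^2\ge L/(2k+1)^2$.
\end{remark}

\end{document}
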